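# Explicit pseudo-transient continuation and the asymptotic lines of a nonconvex objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explicit continuation method of Luo, Xiao, Lv and Zhang uses a one-pair L-BFGS preconditioner that stays positive definite at negative curvature. We ask which curve this preconditioner follows, for short steps, where the Hessian is indefinite. We show that it acts on the search direction $u$ like Newton's method for the equation $u^T\nabla^2f\,u=0$. For an open set of initial data in every dimension, and for all step sequences with vanishing mesh, the iterates converge to a straightest asymptotic line of the graph of $f$. The differential equation of this line does not contain the gradient. The line is traversed in vanishing pseudo-time, so the iterates approximate no generalized gradient flow. In the plane, this holds for all initial descent directions apart from one degenerate case. With steps of comparable length, the planar limit is exact coordinate descent in the asymptotic coordinates.

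## 1 Introduction

Our subject is the path along which a continuation method descends on the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ is smooth and need not be convex. Continuation methods [4, 8, 9] approach (1) by following the gradient flow, the Newton flow, or a generalized gradient flow $\dot x=-H(x)\nabla f(x)$. For a nonconvex objective the path matters, since it decides which stationary point is found.

Luo, Xiao, Lv and Zhang [11] discretize the generalized gradient flow with the preconditioner

$$H(s,y)=I-\frac{ys^T+sy^T}{y^Ts}+2\frac{y^Ty}{(y^Ts)^2}\,ss^T,\tag{2}$$

which they take from Ullah, Sabi'u and Shah [14]. Here $s$ is the last step and $y$ is the last gradient difference. The matrix (2) is $y^Ty/y^Ts$ times the self-scaling memoryless BFGS matrix of Perry and Shanno [13]. Unlike that matrix, it is positive definite for either sign of $y^Ts$, and the algorithm of [11] uses it for both signs. However, the analysis in [11] assumes strong convexity. The companion paper [10] proves $\liminf\|\nabla f(x_k)\|=0$ without convexity by resetting $H$ when $|y^Ts|$ is small, but does not identify the path. We therefore ask: *which curve does the preconditioner (2) follow where the Hessian is indefinite?*

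It follows the asymptotic lines of the graph of $f$, that is, curves with $\dot x^T\nabla^2f(x)\dot x=0$ (Theorem 1). In the plane it minimizes $f$ along a line of one family and then turns onto the other family (Theorem 2). These theorems concern the update (2) itself, with no reset and no switch to the Hessian. Remark 2 explains when the safeguard of [11] intervenes.

The closest earlier observation that we know is due to Berglund, Zhang and Johansson [3]. Their soft quasi-Newton update also ignores the sign of the curvature, and in a planar numerical example it finds a direction of nearly zero curvature. Asl and Overton [1, 2] prove that the normalized directions of scaled memoryless BFGS converge in absolute value on a particular nonsmooth convex function. The nonconvex counterexamples in [5, 6, 12] concern specially constructed objectives. We know of no earlier theorem that identifies the limiting path of a BFGS-type method on a general objective with an indefinite Hessian.

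Section 2 studies the map that produces one search direction from the previous one. Section 3 proves the limit theorems. Section 4 gives two examples, and Section 5 lists what remains open.

## 2 Explicit pseudo-transient continuation with an indefinite Hessian

We first separate the step lengths from the step directions. Then we study the directions with the point held fixed, and finally we introduce the limiting equation.

Throughout, $f\in C^4(\Omega)$ with $\Omega\subset\mathbb R^n$ open, $g=\nabla f$, $A(x)=\nabla^2f(x)$ and $g_k=g(x_k)$. Norms are Euclidean, and $P_v$ is the orthogonal projection onto the line spanned by $v$.

### 2.1 The explicit continuation method

The iteration of [11] is

$$x_{k+1}=x_k+s_k,\qquad s_k=-\alpha_kH_kg_k,\qquad \alpha_k=\frac{\Delta t_k}{1+\Delta t_k},\qquad H_{k+1}=H(s_k,y_k),\tag{3}$$

where $y_k=g_{k+1}-g_k$. We use two facts from [11, Section 2.4]: if $y^Ts\ne0$, then the eigenvalues of $H(s,y)$ exceed $1/2$, and

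$$H(s,y)^{-1}=I-P_s+P_y.\tag{4}$$

We write

$$h_k=\|s_k\|,\quad u_k=\frac{s_k}{h_k},\quad \ell_k=\sum_{j<k}h_j,\quad G_k=\int_0^1A(x_k+ts_k)\,dt,\quad \epsilon_k=u_k^TG_ku_k=\frac{s_k^Ty_k}{\|s_k\|^2}.$$

For a symmetric matrix $A$, a vector $g$ and a unit vector $u$, put $\epsilon=u^TAu$ and

$$\Psi=\epsilon^2g-\epsilon\big[(g^Tu)Au+(g^TAu)u\big]+2\|Au\|^2(g^Tu)u,\qquad \Phi(A,g,u)=-\frac{\Psi}{\|\Psi\|}.\tag{5}$$

If $\epsilon\neq0$, then $\Psi=\epsilon^2H(u,Au)g$. Since $y_k=h_kG_ku_k$, the iteration (3) becomes

$$x_{k+1}=x_k+h_ku_k,\qquad u_{k+1}=\Phi(G_k,g_{k+1},u_k),\tag{6}$$

and

$$\alpha_{k+1}=\frac{h_{k+1}\,\epsilon_k^2}{\|\Psi(G_k,g_{k+1},u_k)\|}.\tag{7}$$

The map $\Phi$ is smooth wherever $\Psi\neq0$. If $\epsilon_k$ is exactly zero, we use (6) and (7) as the definition of the next step.

A *run of mesh $h$* is a finite or infinite sequence satisfying (6) with $0<h_k\le h$. The rule that selects the $h_k$ is arbitrary. In particular, the accepted steps of any trust-region rule form a run.

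For the planar theorem we need steps of comparable length. These are obtained by applying the halving and doubling of [11] to the step length.

**Algorithm 1** (continuation with step length of order $h$).

1. Given $x_0$ and a unit descent direction $u_0$, set $x_1=x_0+hu_0$.
2. For $k=1,2,\dots$, compute $H_kg_k$ from (2). Halve or double $\Delta t_k$ until $h/2\le\|s_k\|\le h$, and take the step (3).

The search in step 2 terminates when $h\le\|g_k\|/2$. Indeed, $\|H_kg_k\|>\|g_k\|/2$, and doubling $\Delta t_k$ at most doubles $\alpha_k$. We use only the property $h/2\le h_k\le h$.

### 2.2 The direction map

A unit vector $u$ is an *asymptotic direction* of $A$ if $u^TAu=0$. It is *downhill* for $(A,g)$ if, in addition, $Au\ne0$ and $g^Tu<0$. In that case (5) gives $\Phi(A,g,\pm u)=u$.

We say that $(A,g,u)$ is *captured* if the frozen iteration

$$u^{(0)}=u,\qquad u^{(j+1)}=\Phi(A,g,u^{(j)})$$

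is defined for all $j$ and converges to a downhill asymptotic direction $u_\infty$.

**Lemma 1.** *Uniformly on compact sets of triples with $Au\ne0$ and $g^Tu<0$, we have, as $\epsilon=u^TAu\to0$,*

$$\Phi(A,g,u)=u-\frac{\epsilon}{2\|Au\|^2}Au+O(\epsilon^2),\qquad \Phi^TA\Phi=O(\epsilon^2).\tag{8}$$

*The set of captured triples is open. For each captured triple there are $C,a>0$ such that $\|u^{(j)}-u_\infty\|\le C\exp(-a2^j)$.*

**Proof.** Let $\Pi=u-\epsilon Au/(2\|Au\|^2)$. Dividing (5) by the negative number $2\|Au\|^2g^Tu$ gives

$$\Pi-\frac{\epsilon\,g^TAu}{2\|Au\|^2g^Tu}\,u+O(\epsilon^2)=(1+O(\epsilon))\,\Pi+O(\epsilon^2),$$

where $1+O(\epsilon)$ is a scalar. Moreover,

$$\|\Pi\|^2=1-\frac{3\epsilon^2}{4\|Au\|^2},\qquad \Pi^TA\Pi=\frac{\epsilon^2\,u^TA^3u}{4\|Au\|^4}.$$

This proves (8).

Near a triple whose direction is downhill asymptotic, one step moves $u$ by $O(|\epsilon|)$ and replaces $\epsilon$ by $O(\epsilon^2)$. Hence all triples in a smaller neighbourhood are captured, at the stated rate. Every captured triple reaches such a neighbourhood in finitely many steps, so openness follows from the continuity of $\Phi$. ∎

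The vector $\Pi$ is the least-norm Newton iterate for the scalar equation $u^TAu=0$, and it does not depend on $g$. The next lemma gives an explicit region of capture, with a constant independent of the dimension.

**Lemma 2.** *Let $A$ be nonsingular and $K=\frac52\|A\|\,\|A^{-1}g\|^2$. If $K|u^TAu|<(g^Tu)^2$, then $(A,g,u)$ is captured.*

**Proof.** Put $s=u/(g^Tu)$ and $\chi=s^TAs$, so that $K|\chi|<1$. If $\chi=0$ at some stage, the next iterate is downhill asymptotic and we are done. Otherwise put

$$w=As/\chi,\qquad v=g-w,\qquad b=\|w\|^2-v^Tw,\qquad \pi=\|v\|^2+\|w\|^2.$$

From (2) we get $H(s,As)g=v+bs$ and $g^T(v+bs)=\pi$. The next normalized direction is therefore $s_+=(v+bs)/\pi$, and

$$\chi_+=s_+^TAs_+=\frac{v^TAv+b\chi\,g^Tw}{\pi^2}.$$

With $p=A^{-1}g$ we have $p^Tw=1/\chi$, hence $1/\|w\|\le\|p\|\,|\chi|$. Using $|b|\le\frac32\pi$ and $\|g\|\le\|A\|\|p\|$, we obtain

$$|\chi_+|\le\frac{\|A\|}{\|w\|^2}+\frac{3|\chi|\,\|g\|}{2\|w\|}\le K\chi^2.$$

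Thus the successive values of $|\chi|$ are summable. Finally,

$$s_+-s=\frac{v-(g^Tv)s}{\pi},\qquad \frac{\|v\|}{\pi}\le\frac1{\|w\|}\le\|p\|\,|\chi|.$$

So the successive vectors $s$ are bounded and converge to some $s_\infty$ with $g^Ts_\infty=1$ and $s_\infty^TAs_\infty=0$. Then $u_\infty=-s_\infty/\|s_\infty\|$. ∎

**Remark 1.** Capture can be typical in high dimension. Let $A$ have trace zero and condition number $\kappa$, let $g$ be uniform on the unit sphere, and let $u=-g$. Lemma 2 applies when $|g^TAg|<\frac25\|A\|/\kappa^2$, and

$$\mathbb E(g^TAg)^2=\frac{2\|A\|_F^2}{n(n+2)}\le\frac{2\|A\|^2}{n}.$$

By Chebyshev's inequality, the steepest descent direction is captured with probability at least $1-13\kappa^4/n$.

In the plane the description is global. Let $\det A<0$ and $g\neq0$. Choose independent asymptotic directions $n_1,n_2$, labelled and oriented so that $g^Tn_2<0$, and put

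$$c=n_1^Tn_2\in(-1,1),\qquad q=\frac{g^Tn_1}{g^Tn_2}.$$

A direction parallel to $n_1+\zeta n_2$ has *slope* $\zeta$, and $\pm n_2$ has slope $\infty$. The Newton direction $-A^{-1}g$ has slope $q$. The directions orthogonal to $g$ have slope $-q$.

**Lemma 3.** *If $u$ has finite slope $\zeta$ and $(\zeta,q)\ne(0,0)$, then $\Phi(A,g,u)$ is a positive multiple of*

$$\big[q(1+\zeta^2)-2c\zeta^2\big]\,n_1+\zeta^2\big[1+\zeta^2-2cq\big]\,n_2.\tag{9}$$

*Directions with $|\zeta|>|q|$ are captured by $n_2$, and directions with $|\zeta|<|q|$ are captured by $\operatorname{sign}(q)\,n_1$. In particular, every descent direction not parallel to $A^{-1}g$ is captured.*

**Proof.** For $\zeta=0$, formula (9) follows from (5). For $\zeta\ne0$, put $U=n_1+\zeta n_2$ and $V=n_1-\zeta n_2$, so that $V\perp AU$. The matrix (4) has trace 2, so its adjugate is $I+P_U-P_{AU}=P_U+P_V$. Hence $-H(u,Au)g$ is a positive multiple of

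$$(q+\zeta)\frac{U}{\|U\|^2}+(q-\zeta)\frac{V}{\|V\|^2}.$$

Multiplying by $\|U\|^2\|V\|^2/2$ gives (9). The same expression shows that the new slope is

$$\zeta^+=\zeta\,\frac{1+\tau}{1-\tau},\qquad \tau=\frac{\zeta-q}{\zeta+q}\cdot\frac{\|U\|^2}{\|V\|^2}.\tag{10}$$

If $|\zeta|>|q|$, then $\tau>0$ and $|\zeta^+|>|\zeta|$. If $0<|\zeta|<|q|$, then $\tau<0$ and $|\zeta^+|<|\zeta|$. By monotonicity and continuity, the moduli of the successive slopes tend to $\infty$ in the first case and to $0$ in the second. Finally, $\Phi$ is continuous at $\pm n_2$ and maps both to $n_2$. For $q\neq0$ it likewise maps $\pm n_1$ to $\operatorname{sign}(q)\,n_1$. ∎

The direction $-g$ has slope $(1-cq)/(q-c)$. Its modulus is less than 1 if $|q|>1$ and greater than 1 if $|q|<1$. Thus a steepest descent start selects the steeper of the two asymptotic directions.

### 2.3 The straightest asymptotic lines

The limiting curves solve

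$$X''=F(X,X'),\qquad F(x,u)=-\frac{D^3f(x)[u,u,u]}{2\|A(x)u\|^2}\,A(x)u,\tag{11}$$

on the set where $A(x)u\neq0$.

**Property 1.** *If $X$ solves (11) and $X'(0)$ is an asymptotic direction, then $X$ is an asymptotic line with unit speed. At each point it has the least curvature among the asymptotic lines with the same tangent. For $n=2$ and $\det A<0$, every asymptotic line with unit speed solves (11).*

**Proof.** For any curve $Y$,

$$\big(Y'^TA(Y)Y'\big)'=D^3f(Y)[Y',Y',Y']+2\,(A(Y)Y')^TY''.$$

The vector $Y''=F(Y,Y')$ is the shortest one that makes the right side vanish. Hence $X'^TA(X)X'\equiv0$. Also $X'^TX''=0$, because it is a multiple of $X'^TA(X)X'$. For a planar asymptotic line with unit speed, $Y''$ and $A(Y)Y'$ are both orthogonal to $Y'$. They are therefore parallel, which forces (11). ∎

Equation (11) is an instance of Hertz's principle of the straightest path [7]. It does not change when a linear function is added to $f$.

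We call a solution $X:[0,S]\to\Omega$ of (11) a *downhill arc* if $X'(\ell)$ is a downhill asymptotic direction at $X(\ell)$ for all $\ell\in[0,S]$. Every downhill asymptotic direction starts such an arc.

## 3 Algorithm analysis

We first show that a run which starts near a downhill arc stays near it. This gives the limit theorem in every dimension. We then treat, in the plane, the Newton start used in [11] and the end point of an arc.

**Lemma 4.** *Let $X:[0,S]\to\Omega$ be a downhill arc. There are $\delta,C>0$ with the following property. If a run of mesh $h$ satisfies*

$$E:=\|x_0-X(0)\|+\|u_0-X'(0)\|+h\le\delta,$$

*then (6) is well defined as long as $\ell_k\le S$, and for these $k$*

$$\|x_k-X(\ell_k)\|+\|u_k-X'(\ell_k)\|\le CE,\qquad |\epsilon_k|\le C(2^{-k}E+h).$$

**Proof.** Choose $r>0$ such that $x\in\Omega$, $A(x)u\ne0$ and $g(x)^Tu<0$ on the closed $2r$-neighbourhood of $\{(X(\ell),X'(\ell))\}$. Assume inductively that $(x_j,u_j)$ is within $r$ of $(X(\ell_j),X'(\ell_j))$ for $j\le k$, and let $\ell_{k+1}\le S$. All constants below depend only on $f$, $X$ and $r$. Put

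$$\beta_j=u_j^TA(x_j)u_j,\quad T_j=D^3f(x_j)[u_j,u_j,u_j],\quad w_j=\frac{A(x_j)u_j}{2\|A(x_j)u_j\|^2},\quad R_j=\beta_j^2+h_j^2.$$

Both $G_j-A(x_j)$ and $A(x_{j+1})-G_j$ equal $\frac12h_jDA(x_j)[u_j]+O(h_j^2)$. As long as $\beta_j$ is small, Lemma 1 therefore gives

$$\epsilon_j=\beta_j+\tfrac12h_jT_j+O(h_j^2),\qquad u_{j+1}=u_j-\epsilon_jw_j+O(R_j),\qquad \beta_{j+1}=\tfrac12h_jT_j+O(R_j).\tag{12}$$

In particular, $|\beta_{j+1}|\le\frac12|\beta_j|+Ch_j$. Since $\beta_0=O(E)$, the $\beta_j$ do remain small when $\delta$ is small, and

$$|\beta_j|\le C(2^{-j}E+h),\qquad \sum_{j\le k}R_j\le C\Big(E^2+\sum_{j\le k}h_j^2\Big)\le CE.\tag{13}$$

Now consider the corrected directions $v_j=u_j-\beta_jw_j$. Since $w_{j+1}-w_j=O(|\beta_j|+h_j)$, equation (12) yields

$$v_{j+1}-v_j=-(\epsilon_j+\beta_{j+1}-\beta_j)w_j+O(R_j)=-h_jT_jw_j+O(R_j).$$

Consequently,

$$x_{j+1}=x_j+h_jv_j+O(R_j),\qquad v_{j+1}=v_j+h_jF(x_j,v_j)+O(R_j).$$

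This is Euler's method for (11), with perturbations of total size $O(E)$ by (13). Since $F$ is $C^1$, the discrete Gronwall inequality bounds the distance from $(x_{k+1},v_{k+1})$ to $(X(\ell_{k+1}),X'(\ell_{k+1}))$ by $CE$. By (13), the same holds with $u_{k+1}$ in place of $v_{k+1}$. For $C\delta\le r$ this closes the induction. The bound on $\epsilon_k$ follows from (12) and (13). ∎

The trust-region ratio of [11] is

$$\rho_k=\frac{f(x_k)-f(x_{k+1})}{-(1-\alpha_k/2)\,g_k^Ts_k}.$$

**Theorem 1.** *Let $(A(x_0),g(x_0),u_0)$ be captured, with limit $u_\infty$. Let $X:[0,S]\to\Omega$ be a downhill arc with $X(0)=x_0$ and $X'(0)=u_\infty$. There is a constant $C$ such that, for all small $h$, every run of mesh $h$ from $(x_0,u_0)$ satisfies*

$$\|x_k-X(\ell_k)\|\le Ch\log^C(1/h),\qquad |\rho_k-1|\le Ch\qquad(k\ge1,\ \ell_k\le S),$$

*and*

$$\sum_{k\ge1,\ \ell_k\le S}\Delta t_k\le Ch\log\log(1/h).\tag{14}$$

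**Proof.** The frozen orbit together with its limit is a compact set on which $\Psi\ne0$, so $\Phi$ is Lipschitz near it. We have $G_k=A(x_0)+O((k+1)h)$ and $g_{k+1}=g_0+O((k+1)h)$. Hence $\|u_k-u^{(k)}\|\le C^kh$ as long as this quantity is small.

By Lemma 1, $\|u^{(J)}-u_\infty\|\le h$ for some $J\le\log_2\log(1/h)+O(1)$. We apply Lemma 4 from the index $J$, with $E=O(C^Jh)$. This proves the first estimate.

For the indices considered, $\|\Psi\|$ and $-g_k^Tu_k$ are bounded below by a positive constant. By (7), $\alpha_k=O(h)$ for $k\le J$, and $\alpha_k=O(h_kE^2)$ for $k>J$. This proves (14). Finally, $f(x_k)-f(x_{k+1})=-g_k^Ts_k+O(h_k^2)$ gives the estimate for $\rho_k$. ∎

Thus the ratio test reports almost perfect agreement along the whole arc. The next corollary makes no assumption on the step lengths.

**Corollary 1.** *Fix $x_0$ and $H_0$ such that the initial direction of (3) is captured, and let $T>0$. Consider a sequence of trajectories of (3) with $\sup_k\Delta t_k\to0$ and $\sum_k\Delta t_k>T$. Their piecewise linear interpolants in the pseudo-time $t_k=\sum_{j<k}\Delta t_j$ do not converge uniformly on $[0,T]$.*

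**Proof.** Uniform convergence would imply equicontinuity. The steps completed by time $T$ would then form runs whose mesh tends to zero. Fix a downhill arc as in Theorem 1, with $S>0$. By that theorem, the iterates reach $X(S)+o(1)$ at pseudo-time $o(1)$. Since $f(X(S))<f(x_0)$, we have $X(S)\neq x_0$, which contradicts equicontinuity. ∎

**Remark 2.** The algorithm of [11] switches to the Hessian when $|\epsilon_k|\le\theta$, with $\theta=10^{-6}$. If $h\to0$ with $\theta$ fixed, Lemma 1 shows that a captured start triggers this switch within $\log_2\log(1/\theta)+O(1)$ steps. This happens however well conditioned the Hessian is.

If instead $\theta\ll h$, then (12) and (13) give, after $O(\log(1/h))$ steps,

$$\epsilon_k=\tfrac12(h_{k-1}+h_k)T_k+O(h^2).$$

So the subsequent steps of Algorithm 1 pass the safeguard on arcs where $D^3f[X',X',X']\ne0$. Where this quantity is positive, those steps have $s_k^Ty_k>0$, and the standard Perry–Shanno update produces the same directions.

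For the rest of this section, $n=2$, and $\det A<0$ and $g\ne0$ on $\Omega$. We fix a sequence of runs of Algorithm 1 with $h\to0$. We say that the runs *enter* $(\bar x,\bar u)$ at length $\bar\ell$ if $(\ell_k,x_k,u_k)\to(\bar\ell,\bar x,\bar u)$ for some indices $k=k(h)$.

Lemma 3 excludes the Newton direction, which is the initial direction in [11]. The next lemma covers it whenever the Newton trajectory has nonzero curvature at $x_0$. This is the meaning of the condition $\Gamma\neq0$.

**Lemma 5.** *Let $u_0$ be a descent direction parallel to $A(x_0)^{-1}g_0$, and suppose that*

$$\Gamma:=\det\big(D^3f(x_0)[u_0,u_0,\cdot],\ g_0\big)\ne0.$$

*Then the runs enter $(x_0,u_\infty)$ at length $0$, where $u_\infty$ is a downhill asymptotic direction determined by the sign of $\Gamma$.*

**Proof.** Since $u_0$ has slope $q$ and is not orthogonal to $g_0$, we have $q\neq0$. By (10), $u_0$ is a fixed point of the frozen map, with derivative $1+\|U\|^2/\|V\|^2>1$.

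Put $D_k=\det(G_ku_k,g_{k+1})=\det(G_ku_k,g_k)$. Then $D_0=h_0(\Gamma/2+O(h))$. For $(G,g)$ near $(A(x_0),g_0)$, the function $u\mapsto\det(Gu,g)$ is a coordinate on the circle near $u_0$. It vanishes at the nearby fixed point of $\Phi(G,g,\cdot)$.

Hence there is $m>1$ such that, for small $r$ and as long as $\|x_k-x_0\|\le r$ and $\|u_k-u_0\|\le r$,

$$\begin{aligned}D_{k+1}&=\det(G_ku_{k+1},g_{k+1})+\det\big((G_{k+1}-G_k)u_{k+1},g_{k+1}\big)\\&=m_kD_k+\tfrac12(h_k+h_{k+1})\big(\Gamma+O(r+h)\big),\qquad m_k\ge m.\end{aligned}$$

Thus $D_k/\Gamma\ge m^kh/8$. After $O(\log(1/h))$ steps we therefore have $r\le\|u_k-u_0\|\le Cr$, on the side of $u_0$ fixed by the sign of $\Gamma$, while $x_k\to x_0$.

By Lemma 3, this compact arc of directions lies in the basin of a single $u_\infty$, and the frozen iteration converges uniformly on it. For every $\eta>0$, a bounded number of further steps thus gives $\|u_k-u_\infty\|\le\eta+o(1)$. A diagonal choice of $\eta$ completes the proof. ∎

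We now consider the point at which $f$ stops decreasing along an asymptotic line. The iterates could conceivably oscillate about this point. We show that they turn onto the other family.

**Lemma 6.** *Let $X:[S_0,S_1]\to\Omega$ be an asymptotic line with unit speed such that*

$$(f\circ X)'<0\ \text{ on }[S_0,S_1),\qquad (f\circ X)'(S_1)=0,\qquad (f\circ X)''(S_1)>0.$$

*Let $n_2$ be the downhill asymptotic direction of the other family at $x_*=X(S_1)$. If the runs enter $(X(S_0),X'(S_0))$ at length $S_0$, then they enter $(x_*,n_2)$ at length $S_1$.*

**Proof.** Put $n_1=X'(S_1)$. The direction $n_2$ exists because $g(x_*)\neq0$ and $g(x_*)^Tn_1=0$. Extend $n_1,n_2$ to smooth asymptotic directions $n_1(G),n_2(G)$ of the matrices $G$ near $A(x_*)$, and extend $X$ slightly beyond $S_1$.

Write $X''(S_1)=\lambda'n_1-\lambda n_2$. Then $(f\circ X)''(S_1)=-\lambda\,g(x_*)^Tn_2$, so $\lambda>0$. Along $X$, the function $q$ has a simple zero at $S_1$, with derivative $-\lambda$.

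(i) *The recurrence near $x_*$.* Let $\zeta_k,\zeta_k^+,q_k,c_k$ be the quantities of Lemma 3 for $(G_k,g_{k+1},u_k)$. Thus $\zeta_k^+$ and $\zeta_{k+1}$ are the slopes of $u_{k+1}$ in the frames of $G_k$ and $G_{k+1}$. These frames differ by $O(h)$. Therefore

$$q_{k+1}=q_k+O(h),\qquad \zeta_{k+1}=\zeta_k^++O(h),\tag{15}$$

where the second estimate holds whenever one of the two slopes lies in a given bounded set.

We need a finer estimate when $\omega_k=\|x_k-x_*\|+|\zeta_k|+|\zeta_k^+|+h$ is small. In that case $u_i=\sigma_in_1+O(\omega_k)$ for $i=k,k+1$, with signs $\sigma_i=\pm1$. Put

$$b_k=\frac{\sigma_kh_k+\sigma_{k+1}h_{k+1}}{2h}\in[-1,1].$$

Then $G_{k+1}-G_k=hb_kDA(x_*)[n_1]+O(h\omega_k)$, and hence

$$n_1(G_{k+1})=n_1(G_k)+hb_k(\lambda'n_1-\lambda n_2)+O(h\omega_k).$$

Also $g_{k+1}^Tn_1=O(\omega_k)$ and $y_{k+1}^Tn_1(G_{k+1})=O(h|\zeta_{k+1}|)=O(h\omega_k)$. It follows that

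$$\zeta_{k+1}=\zeta_k^++\lambda hb_k+O(h\omega_k),\qquad q_{k+1}=q_k-\lambda hb_k+O(h\omega_k).$$

In the variables $(z_k,e_k,e_k^+)=(q_k,\zeta_k,\zeta_k^+)/(\lambda h)$, these equations read

$$z_{k+1}=z_k-b_k+O(\omega_k),\qquad e_{k+1}=e_k^++b_k+O(\omega_k).\tag{16}$$

By (9),

$$e_k^+=\frac{e_k^2\,(1+\zeta_k^2-2c_kq_k)}{z_k(1+\zeta_k^2)-2c_k\lambda he_k^2},\tag{17}$$

and $\sigma_{k+1}$ is the sign of the denominator. The iteration can break down only if $z_k=e_k=0$.

(ii) *The approach.* Fix a small $r>0$ and apply Lemma 4 on $[S_0,S_1-r]$. It gives an index at which $\ell_k\to S_1-r$, $x_k\to X(S_1-r)$, $u_k\to X'(S_1-r)$ and $\epsilon_k=O(h)$. Since

$$\epsilon_k=\frac{2\zeta_k\,n_1(G_k)^TG_kn_2(G_k)}{1+2c_k\zeta_k+\zeta_k^2},$$

we have $e_k=O(1)$ there. Also $\sigma_k=1$, $z_k\to\infty$ and $z_k\le2r/h$. By (16) and (17), one more step gives $|e_k|\le2$.

Suppose that $\sigma_k=1$, $|e_k|\le2$, $z_k\ge10$ and $\|x_k-x_*\|\le10r$. Then (17) gives $\sigma_{k+1}=1$ and $|e_k^+|\le\frac12$. Hence $b_k\in[\frac12,1]$ and $\omega_k=O(r)$, so that

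$$|e_{k+1}|\le2,\qquad \tfrac14\le z_k-z_{k+1}\le2.$$

Within $8r/h$ steps, which keep $x_k$ within $10r$ of $x_*$, we thus reach an index $j$ with

$$\sigma_j=1,\qquad |e_j|\le2,\qquad 8\le z_j<10.$$

During these steps $u_k=n_1(A(x_k))+O(h)$. Gronwall's inequality gives $x_j=X(\ell_j)+o(1)$. Since $q_j\to0$ and the zero of $q$ along $X$ is simple, we obtain $\ell_j\to S_1$ and $x_j\to x_*$.

(iii) *The crossing.* We claim that for every $M>0$ and all small $h$, there is $k\in[j,\,j+\log(1/h)]$ with

$$|e_k|\ge M+2|z_k|,\tag{18}$$

where $e_k=\infty$ is allowed.

Suppose that this fails along a subsequence. By (15), $|z_{j+i}|\le10+Ci$, and so $|e_{j+i}|\le M+20+2Ci$. Hence $\omega_{j+i}\to0$ for each fixed $i$. After passing to a further subsequence, $z_{j+i}$, $e_{j+i}$ and $b_{j+i}$ have limits $\hat z_i$, $\hat e_i$ and $\hat b_i$. By (16) and (17),

$$\hat z_{i+1}=\hat z_i-\hat b_i,\qquad \hat z_i\,(\hat e_{i+1}-\hat b_i)=\hat e_i^{\,2},\qquad |\hat b_i|\le1.\tag{19}$$

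These relations hold up to the first $i$, if any, with $\hat z_i=\hat e_i=0$. The estimates below show that there is no such $i$.

As long as $\hat z_0,\dots,\hat z_i$ are positive, all signs are $+1$. Then $\hat b_i\in[\frac12,1]$ and $\hat e_{i+1}\ge\frac12$. Let $p$ be the last index of this initial stretch. We have $p\ge2$ and $0<\hat z_p\le\hat b_p\le1$. Therefore

$$\hat e_p\ge\hat b_{p-1}+\frac{1}{4(1+\hat b_{p-1})}\ge\frac23.$$

Put $\gamma_i=|\hat e_i|-|\hat z_i|$. Then

$$\gamma_{p+1}=\frac{\hat e_p^{\,2}}{\hat z_p}+\hat z_p\ge2\hat e_p\ge\frac43,\qquad |\hat z_{p+1}|\le1.$$

Whenever $\gamma_i>0$, equation (19) forces $\hat z_i\ne0$ and gives

$$\gamma_{i+1}\ge\frac{\hat e_i^{\,2}}{|\hat z_i|}-|\hat z_i|-2=2\gamma_i+\frac{\gamma_i^2}{|\hat z_i|}-2.$$

Thus $\gamma_{p+2}\ge22/9>2$, and $\gamma_{i+1}-2\ge2(\gamma_i-2)$ for $i\ge p+2$. So $|\hat e_i|$ grows exponentially. This contradicts its linear bound and proves (18).

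(iv) *The departure.* Choose $\Lambda$ with $\Lambda\ge(1+|c|)/(1-|c|)$ near $x_*$, and put $\nu=1/(3\Lambda)$. If $\zeta_k$ is finite and nonzero and $|\zeta_k|\ge2|q_k|$, then $\tau\in[\nu,1/\nu]$ in (10). Hence $|\zeta_k^+|\ge(1+2\nu)|\zeta_k|$.

Fix a large $Z$, and then choose $M$ large in terms of $Z$. Suppose that

$$\max\{M\lambda h,\ 2|q_k|\}\le|\zeta_k|<Z.$$

By (15), either $|\zeta_{k+1}|\ge Z$, or

$$|\zeta_{k+1}|\ge(1+\nu)|\zeta_k|\ge2|q_k|+\nu M\lambda h\ge2|q_{k+1}|.$$

Starting from (18), we therefore reach $|\zeta_k|\ge Z$ in $O(\log(1/h))$ steps. At that index we still have $x_k\to x_*$ and $\ell_k\to S_1$, and $u_k=\pm n_2+O(1/Z)+o(1)$. Since $\Phi$ is smooth near $\pm n_2$ and maps both to $n_2$, we get $u_{k+1}=n_2+O(1/Z)+o(1)$. A diagonal choice of $Z$ completes the proof. ∎

Given a downhill asymptotic direction $u_\infty$ at $x_0$, we define the *asymptotic descent path* as follows. It follows the asymptotic line tangent to $u_\infty$, with unit speed, until the derivative of $f$ along the line vanishes. There it turns downhill onto the asymptotic line of the other family, and it continues in the same way. A corner is *nondegenerate* if the second derivative of $f$ along the incoming line is positive.

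In coordinates whose coordinate lines are the asymptotic lines, this path is alternating coordinate descent with exact local minimization.

**Theorem 2.** *Let $n=2$, and let $\det\nabla^2f<0$ and $\nabla f\ne0$ on $\Omega$. Let $u_0$ be any descent direction at $x_0$. If $u_0$ is parallel to the Newton direction, assume that $\Gamma\ne0$. Let $u_\infty$ be given by Lemma 3 or Lemma 5, and let $X:[0,S]\to\Omega$ be the asymptotic descent path from $(x_0,u_\infty)$. Assume that $X$ has finitely many corners, all nondegenerate and all in $(0,S)$. Then the iterates of Algorithm 1 satisfy*

$$\lim_{h\to0}\ \max_{k:\ \ell_k\le S}\|x_k-X(\ell_k)\|=0.$$

**Proof.** Take any sequence of runs with $h\to0$. They enter $(x_0,u_\infty)$ at length $0$, either by Lemma 3 and the proof of Theorem 1, or by Lemma 5. By Lemma 6 and induction, they enter the initial point and direction of each smooth piece of $X$ at the corresponding length.

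Lemma 4 then gives uniform convergence outside arbitrarily short parameter intervals around $0$ and the corners. The polygons through the iterates and the path $X$ are 1-Lipschitz in $\ell$. Hence the convergence is uniform on $[0,S]$. ∎

## 4 Examples

Both examples are worked out from the formulas above. We report no machine experiments.

**Example 1 (a path with a corner).** Let $f(\xi,\eta)=\xi\eta-\xi^3/3$. Then $\det\nabla^2f=-1$, and the asymptotic lines are the vertical lines and the parabolas $\eta=\xi^2/2+\text{const}$.

Start at $x_0=(1,-4)$, where $g=(-5,1)$, in the steepest descent direction. With $n_1=(1,1)/\sqrt2$ and $n_2=(0,-1)$, we have $c=-1/\sqrt2$ and $q=2\sqrt2$. By (9), the slopes of the frozen iteration are approximately

$$0.85,\quad0.70,\quad0.55,\quad0.39,\quad0.22,\quad0.083,\quad0.012,\quad2.6\times10^{-4},\quad1.2\times10^{-7},$$

and $u_\infty=n_1$. On the parabola $\eta=(\xi^2-9)/2$ we have $f=\xi^3/6-9\xi/2$, which has a nondegenerate minimum at $\xi=3$.

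By Theorem 2, the limiting path follows this parabola from $(1,-4)$ to $(3,0)$ and then runs down the line $\xi=3$. The coordinate $\eta$ increases on the first piece, whereas it decreases along the gradient flow from $x_0$. The Newton trajectory through $x_0$ is a third curve, $\eta=\xi^2-5\xi$.

**Example 2 (capture is not global for $n\ge3$).** Let $A=\operatorname{diag}(1,3,-\delta)$ and $g=(-1,0,0)^T$. Write the direction as a positive multiple of $(1,t,z)$, and put $\vartheta=3t^2$. For $\delta=0$, the frozen map is

$$t^+=-\frac{2(1-\vartheta)}{1+6\vartheta+\vartheta^2}\,t,\qquad z^+=\frac{1+5\vartheta}{1+6\vartheta+\vartheta^2}\,z.$$

It has a 2-cycle $t\mapsto-t$ with $z=0$ and $\vartheta=\sqrt{17}-4$. At both points of the cycle the Jacobian is diagonal, with entries approximately $0.16$ and $0.92$. The cycle is therefore attracting, and it persists for small $\delta>0$, when $A$ is indefinite. Its directions are not asymptotic. So an open set of directions is not captured, and the capture hypothesis of Theorem 1 is a real restriction for $n\geq3$.

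## 5 Conclusions

Near a direction of zero curvature, the preconditioner (2) drives the curvature of the search direction to zero quadratically. With short steps from a captured start, the iterates follow the straightest asymptotic lines (11), and the trust-region ratio gives no sign of it. In the plane, the iterates change family at each nondegenerate line minimum, so the limit is exact coordinate descent in the asymptotic coordinates. By Corollary 1, reducing the time step cannot make (3) track a generalized gradient flow from such a start. A reset or a switch of the kind used in [10, 11] is therefore needed for consistency, in addition to its role in handling ill-conditioning.

Three questions are not settled here. The first is how the path continues after the end of a downhill arc when $n\ge3$. The second is what happens when a planar path reaches the curve $\det\nabla^2f=0$. The third is whether updates with two or more stored pairs have a similar geometric limit.

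## References

1. A. Asl, M. L. Overton, Analysis of limited-memory BFGS on a class of nonsmooth convex functions, *IMA J. Numer. Anal.* 41 (2021), 1–27.
2. A. Asl, M. L. Overton, Memoryless BFGS on a nonsmooth convex function: two new results, arXiv:2611.10284.
3. E. Berglund, J. Zhang, M. Johansson, Soft quasi-Newton: guaranteed positive definiteness by relaxing the secant constraint, arXiv:2403.02448.
4. F. H. Branin, Widely convergent method for finding multiple solutions of simultaneous nonlinear equations, *IBM J. Res. Develop.* 16 (1972), 504–522.
5. Y.-H. Dai, Convergence properties of the BFGS algorithm, *SIAM J. Optim.* 13 (2002), 693–701.
6. R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686.
7. H. Hertz, *Die Prinzipien der Mechanik in neuem Zusammenhange dargestellt*, Barth, Leipzig, 1894.
8. D. J. Higham, Trust region algorithms and timestep selection, *SIAM J. Numer. Anal.* 37 (1999), 194–210.
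9. C. T. Kelley, D. E. Keyes, Convergence analysis of pseudo-transient continuation, *SIAM J. Numer. Anal.* 35 (1998), 508–523.
10. X.-L. Luo, J.-H. Lv, H. Xiao, Explicit continuation methods with L-BFGS updating formulas for linearly constrained optimization problems, arXiv:2101.07055.
11. X.-L. Luo, H. Xiao, J.-H. Lv, S. Zhang, Explicit pseudo-transient continuation and the trust-region updating strategy for unconstrained optimization, arXiv:2012.14808.
12. W. F. Mascarenhas, The BFGS method with exact line searches fails for non-convex objective functions, *Math. Program.* 99 (2004), 49–61.
13. D. F. Shanno, Conjugate gradient methods with inexact searches, *Math. Oper. Res.* 3 (1978), 244–256.
14. N. Ullah, J. Sabi'u, A. Shah, A derivative-free scaling memoryless Broyden–Fletcher–Goldfarb–Shanno method for solving a system of monotone nonlinear equations, *Numer. Linear Algebra Appl.* 28 (2021), e2374.
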